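# The Large-Data Target of Stochastic Cox-Ingersoll-Ross Sampling with Latent Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic Cox-Ingersoll-Ross (SCIR) algorithm is a minibatch sampler for simplex parameters. It is known to be asymptotically unbiased when the category labels are observed, but it is used when they are latent. We ask what it samples in that case, and find its large-data limit for Dirichlet-categorical models, including models that are not identified. With stepsize $h$ and minibatches of $n$ out of $N$ observations, set $T=1+hN/(2n)$. The variance of identified parameters is multiplied by $T$, while the Dirichlet exponents at the boundary of the simplex are *divided* by $T$, so minibatch noise makes the prior sparser. If each observation gives a fixed number of counts to each simplex, the limit is that of the posterior with likelihood raised to the power $1/T$ and prior $\mathrm{Dir}(\alpha/T)$. Otherwise there can be a further error, which survives even with the full dataset and a vanishing stepsize. We compute it in closed form for a two-topic model. Two small changes to the algorithm remove both errors in the limit whenever $hN/n<2$.

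## 1 Introduction

Stochastic gradient Markov chain Monte Carlo (SGMCMC) reduces the cost of Bayesian inference by using a minibatch of data at each iteration (Welling and Teh, 2011). Its error is usually split into two parts, one from the minibatch and one from discretizing a diffusion. The second part is especially harmful near the boundary of the probability simplex, even for the Riemannian sampler of Patterson and Teh (2013).

Baker et al. (2018) remove the discretization by normalizing Cox-Ingersoll-Ross (CIR) processes, whose transitions can be simulated exactly. They prove that the resulting SCIR algorithm is asymptotically unbiased and calculate its variance. Barile and Nemeth (2024) reduce this variance with control variates. Both analyses treat the category labels as fixed data, so that the posterior is an explicit Dirichlet distribution. In topic and mixture models, however, the labels are latent and are drawn using the current parameter. Any noise in the parameter then feeds back into the counts. To our knowledge, the distribution that SCIR targets in this situation has not been determined.

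For identified models, minibatch noise is known to inflate a Gaussian limit (Mandt et al., 2017; Negrea et al., 2022). Wang and Huggins (2026) extend this theory to Langevin samplers with latent variables. The prior plays no part in these limits, so they cannot show whether a sampler treats sparsity correctly. Many latent variable models are not identified. A whole set of parameters then fits equally well, this set often reaches the boundary of the simplex, and the prior decides how it is weighted however large the dataset is.

We find the limit of the SCIR output on this set, up to and including the boundary. There are three main conclusions.

1. Minibatch noise divides the Dirichlet parameters by an explicit temperature. Averaging several draws of each label weakens this effect, but introduces another bias in its place.
2. SCIR has a third source of error, due to neither minibatching nor discretization. It does not vanish as the dataset grows.
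3. Both errors can be removed in the limit, without control variates and without estimating a covariance matrix.

The reduction of a noisy recursion to a diffusion on its manifold of fixed points goes back to Katzenberger (1991), and was applied to stochastic gradient descent by Li et al. (2022). We combine this idea with the occupation measure method of Kurtz (1992) and the boundary theory of Epstein and Mazzeo (2013). Proofs are given in the Appendix.

## 2 SCIR for Latent Variable Models

### 2.1 Dirichlet-Categorical Models

Partition the indices $1,\dots,d$ into blocks $b$. Let $\Omega$ be the set of $\omega\in\mathbb R^d$ for which each block $\omega_b$ lies in a simplex. The prior $\mathrm{Dir}(\alpha)$ makes the blocks independent Dirichlet vectors, with all $\alpha_j>0$.

A *complete observation* $y$ takes finitely many values. It has a count vector $z=z(y)\in\mathbb N^d$ and probability
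$$P_\omega(y)=P_0(y)\prod_{j=1}^d\omega_j^{z_j(y)},$$
where the $P_0(y)$ are positive constants and the probabilities sum to one for every $\omega\in\Omega$. We observe only a function $x$ of $y$, whose distribution we denote by $p_\omega$. This class includes finite mixtures of multinomials, latent Dirichlet allocation (LDA) and discrete Bayesian networks with hidden nodes.

Write $z_b=\sum_{j\in b}z_j$ and $s_b(\omega)=\mathbb E_\omega z_b$. We call the model *balanced* if no $z_b$ depends on $y$. The simplest balanced model is the *mixture weights model*, which has one block and $p_\omega=\sum_j\omega_jL_j$ for known distributions $L_j$.

Let $\Sigma_b=\mathrm{diag}(\omega_b)-\omega_b\omega_b^\top$, and let $G(\omega)$ be block diagonal with blocks $\Sigma_b/s_b$. This is the inverse Fisher information of a complete observation.

### 2.2 The Posterior for Large Datasets

Suppose the empirical distribution $\hat p_N$ of the data $x_1,\dots,x_N$ converges to $p^*=p_{\omega^*}$, where $\omega^*$ is in the interior of $\Omega$. Let $\Gamma$ be a connected component of the *identified set* $\{\omega\in\Omega:p_\omega=p^*\}$. It may be a single point. We make two assumptions.

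**(R1)** Every $s_b$ is positive on $\Gamma$.

**(R2)** On a neighborhood of $\Gamma$ in the affine hull of $\Omega$ we have $p_\omega=q(\psi(\omega))$, where $\psi$ is a smooth map into $\mathbb R^r$ that vanishes on $\Gamma$ and $q$ is a smooth embedding. At each $\omega\in\Gamma$, the restriction of $\psi$ to the smallest face of $\Omega$ containing $\omega$ has rank $r$.

The first assumption says that every block is used. The second defines the identified parameter $\psi$, and it almost always holds.

**Proposition 2.1.** *In every model of Section 2.1, for Lebesgue almost every $\omega^*$, all components of the identified set satisfy (R2).*

By (R2), near each point of $\Gamma$ we can complete $\psi$ and the vanishing $\omega_j$ to a coordinate system. Hence $\Gamma$ is a compact manifold with corners. Let $J$ be the Fisher information of $q$ at $0$. Let $\psi_N\to0$ be the maximum likelihood estimate of $\psi$, and set $\zeta=\sqrt N(\psi(\omega)-\psi_N)$.

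Laplace's method in these coordinates gives the usual limit for a partially identified model (see Gustafson, 2005). Under the posterior conditioned on a small neighborhood of $\Gamma$,
$$(\omega,\zeta)\Rightarrow\pi_\alpha\otimes \mathcal N(0,J^{-1}),\qquad
\pi_\alpha(d\omega)\propto\frac{\prod_j\omega_j^{\alpha_j-1}}{\det(D\psi D\psi^\top)^{1/2}}\,\mathrm{vol}_\Gamma(d\omega).\tag{2.1}$$
This is the limit that a correct sampler should reproduce.

### 2.3 SCIR within a Gibbs Sampler

Algorithm 1 with $\gamma=1$ is SCIR with freshly drawn labels. The usual Gibbs step is $R=1$. We allow larger $R$ because implementations for LDA average over several draws. The constant $\gamma>0$ will be used in Section 4.

> **Algorithm 1: SCIR with latent labels.**
>
> **Input:** starting point $\theta_0$, stepsize $h$, minibatch size $n$, number of draws $R$, constant $\gamma$.
>
> For $m=0,\dots,M-1$:
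>
> 1. Normalize each block of $\theta_m$ to obtain $\omega_m$.
> 2. Draw a uniform subset $S\subset\{1,\dots,N\}$ of size $n$.
> 3. For each $i\in S$, make $R$ independent draws from $P_{\omega_m}(\cdot\mid x_i)$, and let $\bar z_i$ be their average count vector.
> 4. Set $\hat a=\alpha+(N/n)\sum_{i\in S}\bar z_i$.
> 5. Independently for each $j$, draw the scaled non-central chi-squared variable
> $$\theta_{m+1,j}\sim\frac{1-e^{-h}}2\,\chi^2\Big(2\gamma\hat a_j,\ \frac{2\theta_{m,j}e^{-h}}{1-e^{-h}}\Big).$$

## 3 Theoretical Analysis

We fix the model, $R$ and $\gamma$. As $N\to\infty$ we assume that, for some $k_0$,
$$h\to0,\qquad hN/n\to\epsilon\in[0,\infty),\qquad Mh/N\to\infty,\qquad Mh=O(N^{k_0}).\tag{3.1}$$
The variance formula of Baker et al. (2018) shows that $hN/n$ must stay bounded for the output to have the same scale as the posterior. The minibatch size may be anything from $1$ to $N$. The last two conditions give the chain enough time to explore $\Gamma$, but not enough to leave for another mode. Define
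$$T=\frac1\gamma+\frac{\epsilon}{2R},\qquad\kappa=\frac\epsilon2\Big(1-\frac1R\Big),\qquad H(\omega)=D\psi\,G\,D\psi^\top.$$

### 3.1 The Large-Data Limit

**Theorem 3.1.** *Assume (R1), (R2) and (3.1). There are a probability measure $\mu$ on $\Gamma$ and a neighborhood of $\{\mathbb E_\omega z:\omega\in\Gamma\}$, neither depending on $N$, with the following properties.*

*(a) If $\theta_0/(\gamma N)$ lies in this neighborhood, then the empirical distribution of $(\omega_m,\zeta_m)_{m<M}$ converges weakly, in probability, to the law given by*
$$\omega\sim\mu,\qquad\zeta\mid\omega\sim\mathcal N\big(0,\ TJ^{-1}+\kappa H(\omega)\big).$$

*(b) If $\Gamma$ meets the face $\{\omega_j=0\}$, then*
$$\mu(\omega_j\le t)\asymp t^{\alpha_j/T}\qquad\text{as }t\downarrow0.$$

The measure $\mu$ is the unique stationary distribution of a diffusion on $\Gamma$, whose generator is constructed in Section A.2.

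Under the posterior limit (2.1), the exponent in (b) is $\alpha_j$. For the original algorithm with $\epsilon>0$ we have $T>1$. SCIR therefore overstates the probability that a component is small, by a factor that is unbounded as $t\downarrow0$. Ordinary tempering would not do this. Raising the prior density to the power $1/T$ gives $\omega_j^{(\alpha_j-1)/T}$, which is closer to uniform.

### 3.2 Balanced Models

For balanced models we can identify the whole limit.

**Theorem 3.2.** *Take the setting of Theorem 3.1.*

*(a) If the model is balanced and $R=1$, then $\mu=\pi_{\alpha/T}$.*

*(b) In the mixture weights model, for any $R$,*
$$\mu(d\omega)\propto e^{-\kappa I(\omega)/T}\,\pi_{\alpha/T}(d\omega),\qquad I(\omega)=\sum_j\omega_j\sum_x\frac{(L_j(x)-p^*(x))^2}{p^*(x)}.$$

In case (a), SCIR has the same limit, both along $\Gamma$ and across it, as the density proportional to
$$\prod_{j=1}^d\omega_j^{\alpha_j/T-1}\prod_{i=1}^Np_\omega(x_i)^{1/T}.$$
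The reason is that, on $\Gamma$, the sampled counts and the CIR transition perturb $\omega$ with covariances proportional to the same matrix $G$. Minibatching multiplies the diffusion coefficient by $T$ and leaves the drift alone. In population genetics terms, it divides the effective population size by $T$.

Part (b) shows that averaging the labels does not solve the problem. As $R$ grows the exponents recover, but $\kappa$ increases to $\epsilon/2$. The function $I$ is the chi-squared information between a label and its observation, so the sampler now favors components that resemble the pooled data. This is similar to the implicit penalty that Blanc et al. (2020) find for gradient descent with label noise.

### 3.3 SCIR with the Full Dataset

When $n=N$ and $h\to0$ we have $\epsilon=0$, and both recognized sources of error are absent. The next result shows that the limit can still be wrong.

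Consider two topics and two words. The first topic always emits word $0$. The second has unknown weight $w$, and emits word $1$ with unknown probability $\phi$. Thus $\omega=(w,1-w;\phi,1-\phi)$, and the possible count vectors are $(0,1,0,0)$, $(1,0,0,1)$ and $(1,0,1,0)$. If word $1$ has limiting frequency $p\in(0,1)$, then $\Gamma=\{w\phi=p\}$, and (R1) and (R2) hold.

**Theorem 3.3.** *In this model, with $\gamma=1$ and $\epsilon=0$, and in particular with $n=N$,*
$$\mu(d\omega)\propto\phi^{\,p/(1-p)}\,e^{-\phi/(1-p)}\,\pi_\alpha(d\omega).$$

The extra factor is strictly decreasing on the range $[p,1]$ of $\phi$. So SCIR underestimates the posterior mean of $\phi$ for every choice of $\alpha$. For $p=0.1$ the factor changes by a ratio of about $2.1$ across $\Gamma$.

The error comes from the gamma reparameterization. The total of a block of $\theta$ is carried between iterations, and sets the speed at which that block of $\omega$ moves. In an unbalanced model this total depends on earlier labels. The sampler is therefore adapting to its own past, which is a known way to lose the target distribution (Andrieu and Thoms, 2008). The fluctuations in speed vanish as $N$ grows, but their effect accumulates over the time needed to cross $\Gamma$.

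### 3.4 Fixed Stepsizes

If $h$ and $n$ are held fixed while $N$ grows, the temperature diverges. The sampler then fails even for identified models.

**Proposition 3.4.** *Consider the mixture weights model with all $L_j(x)>0$. Fix $h$, $n$ and $R$, and let $\gamma=1$. Under any sequence of stationary distributions of Algorithm 1, $\max_j\omega_j\to1$ in probability as $N\to\infty$.*

The mechanism is the loss of components familiar from stochastic EM (Celeux and Diebolt, 1985). With observed labels, the same tuning is asymptotically unbiased.

## 4 A Corrected Algorithm

The results of Section 3 suggest two changes.

First, any model can be made balanced. Choose positive integers $m_b\ge\max_yz_b(y)$, and *pad* each complete observation with $m_b-z_b(y)$ further independent draws from $\omega_b$. This gives a balanced model of the form in Section 2.1, with the same $p_\omega$ and hence the same posterior. In Algorithm 1 it adds one multinomial vector per block at each iteration.

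Second, we can choose $\gamma$ so that the two sources of noise add up to the right amount. Reducing the injected noise in this way is the idea behind stochastic gradient Fisher scoring (Ahn et al., 2012), where a covariance matrix has to be estimated. Here a known scalar is enough.

**Corollary 4.1.** *Assume (R2) and (3.1) with $\epsilon<2$. Apply Algorithm 1 to the padded model with $R=1$ and*
$$\gamma=\frac{2}{2-\epsilon},$$
*starting as in Theorem 3.1. Then the empirical distribution of the output converges weakly, in probability, to the posterior limit (2.1).*

Indeed, (R1) holds because $s_b=m_b$, and we have $T=1$ and $\kappa=0$. Theorems 3.1 and 3.2(a) then give the result. By Proposition 2.1, it applies to every model of Section 2.1 and almost every true parameter.

The price of padding is that the motion of block $b$ is slowed by the factor $m_b/s_b$. The condition $\epsilon<2$ cannot be relaxed by another choice of $\gamma$, since $T>\epsilon/2$ when $R=1$.

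## 5 Examples

The values of $\epsilon$ used in practice are not small. The mixture experiment of Baker et al. (2018) has $hN/n=3$, counting users as observations. The synthetic experiment of Barile and Nemeth (2024) has $hN/n=50$. In this section $\gamma=1$, and all statements are calculated from the limits above.

### 5.1 Mixture Weights

Take three components on $\{0,1\}$: a point mass at $0$, a point mass at $1$, and a fair coin. Use the uniform prior, and let $p^*(1)=p<1/2$. Then $\Gamma$ consists of the points $(1-p-pt,\ p-pt,\ 2pt)$ for $t\in[0,1]$. The posterior limit of $t$ is uniform. By Theorem 3.2(b), the SCIR limit has density proportional to
$$\big[t(1-t)(1-p-pt)\big]^{1/T-1}\exp\Big(\frac{\kappa t}{2T(1-p)}\Big).$$

For every $\epsilon>0$ and every $R$, this density is unbounded at both ends and has mean above $1/2$. As $R\to\infty$ it becomes proportional to $\exp(\epsilon t/(4(1-p)))$. With $\epsilon=50$ and $p=1/4$, this last density puts over 96% of its mass on $t>0.8$, where the posterior puts 20%.

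### 5.2 Latent Dirichlet Allocation

Suppose first that an observation is a document of fixed length, with its topic proportions integrated out. Each $s_b$ is then a positive constant, so Theorem 3.1 applies for almost every set of true topics.

Suppose instead that we have a fixed collection of long documents, and that an observation is one word together with its document index. The identified set consists of the factorizations of the document-word matrix into two stochastic matrices. Assume the number of topics is at most the number of documents and the size of the vocabulary. For almost every true parameter, the rank of the document-word matrix equals the number of topics. No factorization can then leave a topic unused, which gives (R1).

In this second case the sparse prior is what chooses between factorizations. Theorem 3.1(b) shows that SCIR divides its exponents by $T$.

## 6 Discussion

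We determined the large-data limit of SCIR with latent labels. The unbiasedness that holds for observed labels does not carry over. Minibatch noise makes the prior sparser, averaging the labels penalizes informative components, and the gamma totals cause an error of their own. Padding the counts and rescaling them by one constant restores the posterior limit.

Our results concern a fixed model, a single component of the identified set, and labels that are drawn afresh. They give no rate of convergence. The Dirichlet process sampler of Baker et al. (2018) has infinitely many components and stores its labels between visits, so it is not covered. Finding the stick-breaking law that it targets would be a natural next step.

## A Proofs

### A.1 Proof of Proposition 2.1

The map $p:\omega\mapsto p_\omega$ is polynomial on the affine hull of $\Omega$. Let $r$ be its generic rank. The Zariski closure of its image is irreducible of dimension $r$. Its singular points form a proper algebraic subset, and its other points form an $r$-dimensional submanifold $\mathcal V$ (Bochnak et al., 1998, Chapter 3). So, outside a null set of $\omega$, we have $p_\omega\in\mathcal V$ and $p$ is a submersion into $\mathcal V$.

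Apply Sard's theorem to $p$ on the affine hull of each face of $\Omega$, restricted to the open set $p^{-1}(\mathcal V)$. The union of the critical values is null in $\mathcal V$. Its preimage is null, since $p$ is a submersion almost everywhere. For every remaining $\omega^*$, let $q$ be a local parameterization of $\mathcal V$ with $q(0)=p^*$, and set $\psi=q^{-1}\circ p$. ∎

### A.2 Proof of Theorem 3.1

Set $\delta=1-e^{-h}$, $\tau=\delta/N$ and $\vartheta=\theta/(\gamma N)$. We also use the coordinates $(\omega,\sigma)$ for $\vartheta$, where $\sigma_b=\sum_{j\in b}\vartheta_j$. We identify $\Gamma$ with $\{(\omega,s(\omega)):\omega\in\Gamma\}$. For symmetric matrices we write $X:Y=\mathrm{tr}(XY)$.

Let $\xi_j=z_j-\omega_jz_b$ for $j\in b$, and let $\Sigma$ be block diagonal with blocks $\Sigma_b$. The vector fields $\Sigma\nabla$ are tangent to $\Omega$, and $\Sigma\nabla P_\omega(y)=P_\omega(y)\xi$. Differentiating $\sum_yP_\omega(y)=1$ once and twice, and differentiating $p_\omega(x)$, gives
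$$\mathbb E_\omega\xi=0,\qquad\mathrm{Cov}_\omega(\xi)=\mathrm{diag}(s_b\Sigma_b),\qquad\mathbb E_\omega[\xi\mid x]=\Sigma\nabla\log p_\omega(x).\tag{A.1}$$
In particular, the point $(\omega,s(\omega))$ is $\vartheta=\mathbb E_\omega z$.

The mean motion of the algorithm is the online EM field of Cappé and Moulines (2009),
$$F_N(\vartheta)=\sum_x\hat p_N(x)\,\mathbb E_\omega[z\mid x]-\vartheta.$$
Let $\lambda_N(\psi)=\sum_x\hat p_N(x)\log q(\psi)(x)$ and $\bar s_{N,b}(\omega)=\sum_x\hat p_N(x)\mathbb E_\omega[z_b\mid x]$. By (A.1), the flow of $F_N$ is
$$\dot\omega_b=\sigma_b^{-1}\big(\Sigma D\psi^\top\nabla\lambda_N\big)_b,\qquad\dot\sigma=\bar s_N(\omega)-\sigma.\tag{A.2}$$

Dropping the subscript $N$ will mean replacing $\hat p_N$ by $p^*$. The objects below depend smoothly on $\hat p_N$, so they converge with all derivatives on a fixed neighborhood of $\Gamma$.

Define
$$v_N=\big(\psi-\psi_N,\ \sigma-\bar s_N(\omega)\big).$$
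The map $v$ is a submersion near $\Gamma$, and its only zeros nearby in the nonnegative orthant are the points of $\Gamma$. By Taylor's formula, $\nabla\lambda_N(\psi)$ is a smooth matrix times $\psi-\psi_N$. In the limit this matrix equals $-J$ at $\psi=0$. So (A.2) gives smooth matrices $A_N$ and $B_N=-Dv_NA_N$ with
$$F_N=A_Nv_N,\qquad F_N\cdot\nabla v_N=-B_Nv_N.$$

On $\Gamma$, the matrix $B$ is block triangular with diagonal blocks $HJ$ and the identity. The range of $G$ is the tangent space of the smallest face containing $\omega$, so $H$ is positive definite by (R2). Hence, near $\Gamma$ and for large $N$, the eigenvalues of $B_N$ have real parts bounded below by a positive constant. The Lyapunov equation $B_N^\top Q+QB_N=E$ then has a unique solution, which is smooth in $B_N$ and linear in $E$.

Finally, define
$$V=\frac2\gamma\mathrm{diag}(\vartheta)+\frac\epsilon R\mathrm{Cov}(z)+2\kappa\,\mathrm{Cov}(\mathbb E[z\mid x]),\qquad\mathcal D=\alpha\cdot\nabla+\tfrac12V:\nabla^2.$$
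Here $x\sim p^*$, $y\sim P_\omega(\cdot\mid x)$, and the derivatives are in $\vartheta$. On $\Gamma$, the Jacobian $D\omega$ of the normalization sends $z$ to the vector with entries $\xi_j/s_b$, and $D\omega\,\mathrm{diag}(\vartheta)D\omega^\top=G$. So (A.1) gives
$$\tfrac12D\omega\,V\,D\omega^\top=TG+\kappa\,GD\psi^\top JD\psi\,G\qquad\text{on }\Gamma.\tag{A.3}$$

Call a smooth function $u$ near $\Gamma$ a *lift* of $f\in C^\infty(\Gamma)$ if $u=f$ on $\Gamma$ and $F\cdot\nabla u=O(|v|^3)$. We use three lemmas, which are proved in Section B.

**Lemma A.1.** *Every $f\in C^\infty(\Gamma)$ has a lift $u$. There are functions $u_N$, converging to $u$ with all derivatives, such that $F_N\cdot\nabla u_N=O(|v_N|^3)$ uniformly in $N$. The first and second derivatives of a lift on $\Gamma$ are determined locally by $f$. The function $\omega_j$ has a lift of the form $\vartheta_j\tilde u$ with $\tilde u$ smooth.*

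We may therefore define the limiting generator by
$$\mathcal Lf=(\mathcal Du)|_\Gamma.$$
Set $C=G-GD\psi^\top H^{-1}D\psi\,G$.

**Lemma A.2.** *On $\Gamma$, a lift satisfies $\partial_\sigma u=0$ and $G\nabla_\omega u=C\nabla f$. For smooth $f$ on $\mathbb R^d$,*
$$\mathcal Lf=T\,C:\nabla^2f+\sum_j(\mathcal L\omega_j)\,\partial_jf.$$
*Where $\omega_j=0$, with $j\in b$, we have $\mathcal L\omega_j=\alpha_j/s_b$.*

**Lemma A.3.** *At most one probability measure $\mu$ on $\Gamma$ satisfies $\int\mathcal Lf\,d\mu=0$ for all smooth $f$. Any such measure satisfies part (b) of Theorem 3.1.*

We extend functions defined near $\Gamma$ to $\mathbb R^d$ using a fixed smooth cutoff $\chi$, equal to one near $\Gamma$. All estimates below are uniform near $\Gamma$.

**Step 1: one iteration.** Write the next state as $\vartheta'=\vartheta+\delta F_N(\vartheta)+\Delta$. Given $\hat a$, the $k$th cumulant of $\theta'_j$ is
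$$k!\,(1-\delta)\delta^{k-1}\theta_j+(k-1)!\,\delta^k\gamma\hat a_j.$$
So, given $\hat a$, the vector $\vartheta'$ has mean $(1-\delta)\vartheta+\delta\hat a/N$ and covariance $\tau(2\,\mathrm{diag}(\vartheta)/\gamma+O(\delta))$. Its $k$th cumulants are $O(\tau^{k-1})$.

The vector $\delta\hat a/N$ has covariance
$$\frac{\delta^2}n\Big[\frac{N-n}{N-1}\mathrm{Cov}_{\hat p_N}(\mathbb E[z\mid x])+\frac1R\,\mathbb E_{\hat p_N}\mathrm{Cov}(z\mid x)\Big].$$
Its $k$th absolute central moments are $O(\delta^kn^{-k/2})$, by Hoeffding's inequality applied to the choice of $S$ and then to the labels. Both $\delta N/n$ and $\delta(N-n)/n$ tend to $\epsilon$. It follows that
$$\mathbb E\Delta=\tau\alpha,\qquad\mathbb E\Delta\Delta^\top=\tau(V+o(1)),\qquad\mathbb E|\Delta|^k=O(\tau^{k/2}).\tag{A.4}$$

**Step 2: the chain stays near $\Gamma$.** Let $Y_N$ be the positive definite solution of $B_N^\top Y_N+Y_NB_N=\mathrm{Id}$, and put
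$$W_N=\chi\,v_N^\top Y_Nv_N+1-\chi.$$
Near $\Gamma$ we have $W_N\asymp|v_N|^2$ and $F_N\cdot\nabla W_N=-|v_N|^2+O(|v_N|^3)$. Fix a small $w_0>0$. For large $N$, the set $\mathcal U_N=\{\vartheta\ge0:W_N<w_0\}$ lies well inside $\{\chi=1\}$. On this set, for some $c>0$,
$$W_N(\vartheta+\delta F_N)\le(1-2c\delta)W_N(\vartheta).$$

Since $W_N$ is nonnegative with bounded Hessian, $|\nabla W_N|^2=O(W_N)$. Thus $\sqrt{W_N}$ is uniformly Lipschitz, and the first two derivatives of $W_N^k$ are $O(W_N^{k-1})$. We expand about $\vartheta+\delta F_N$ and use (A.4), followed by Young's inequality. For each integer $k\ge1$ and $\vartheta\in\mathcal U_N$, this gives
$$\begin{aligned}\mathbb EW_N^k(\vartheta')&\le(1-2c\delta)W_N^k+O(\tau W_N^{k-1}+\tau^k)\\&\le(1-c\delta)W_N^k+c_k\delta N^{-k}.\end{aligned}\tag{A.5}$$

Take the neighborhood in the theorem to be $\{W<w_0/4\}$, so that $W_N(\vartheta_0)\le w_0/2$ for large $N$. By optional stopping, the probability of leaving $\mathcal U_N$ by time $M$ is at most
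$$2^{-k}+c_kM\delta(Nw_0)^{-k}.$$
Since $k>k_0$ is arbitrary, this probability tends to zero. We may therefore stop all sums at the exit time.

Write $\langle\cdot\rangle=M^{-1}\sum_{m<M}$. Summing (A.5) gives $\mathbb E\langle NW_N^k\rangle=O(1/(M\tau)+N^{1-k})$, and $M\tau\to\infty$. The cases $k=1,2$ and the Cauchy-Schwarz inequality yield
$$\langle N|v_N|^2\rangle=O_P(1),\qquad\langle N|v_N|^3\rangle=o_P(1).\tag{A.6}$$
So the empirical distributions of $(\vartheta_m,\zeta_m)$ are tight as random measures. Every limit in distribution is almost surely supported on $\Gamma\times\mathbb R^r$.

**Step 3: the limit along $\Gamma$.** Take $u_N$ from Lemma A.1. Taylor's theorem and (A.4) give
$$\mathbb Eu_N(\vartheta')-u_N(\vartheta)=\tau\big[\mathcal Du+O(N|v_N|^3)+O(\delta N|v_N|^2)+o(1)\big].$$
Sum over $m$ and divide by $M\tau$. The sum on the left is a bounded telescoping term plus a martingale of variance $O(M\tau)$. Hence $\langle\mathcal Du\rangle\to0$ in probability, by (A.6).

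Apply this to a countable family of $f$ that is dense in the $C^2$ norm. The first marginal of any limit almost surely satisfies the condition of Lemma A.3. It is therefore a deterministic measure $\mu$, the same along every subsequence, and part (b) follows.

**Step 4: the limit across $\Gamma$.** The move from $\vartheta$ to $\vartheta+\delta F_N$ changes $\zeta$ by $-\delta B_N^{11}\zeta+O(\sqrt N\delta^2|v_N|^2)$, where $B_N^{11}$ is the upper left block of $B_N$. By (A.4), the further change due to $\Delta$ has mean $o(\delta)$ and third absolute moment $O(\delta^{3/2})$. Its second moment is $\delta(\tilde V+o(1))$, where $\tilde V=D\psi D\omega\,V\,D\omega^\top D\psi^\top$.

For smooth compactly supported $g(\vartheta,\zeta)$, Taylor's theorem now gives
$$\mathbb Eg(\vartheta',\zeta')-g(\vartheta,\zeta)=\delta\big[\mathcal Og+o(1)(1+N|v_N|^2)\big],$$
where
$$\mathcal O=-(B^{11}\zeta)\cdot\nabla_\zeta+\tfrac12\tilde V:\nabla_\zeta^2.$$
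The terms containing a derivative in $\vartheta$ are included in the error. The martingale increments have variance $O(\delta)$, so summing and dividing by $M\delta$ shows that $\langle\mathcal Og\rangle\to0$ in probability.

Take $g$ from a countable dense family of products. Under any limit, for $\mu$-almost every $\omega$, the conditional law of $\zeta$ is stationary for the Ornstein-Uhlenbeck generator $\mathcal O$. On $\Gamma$ we have $B^{11}=HJ$, and $\tilde V=2TH+2\kappa HJH$ by (A.3). The unique stationary law is centered Gaussian, with covariance $X$ solving $HJX+XJH=\tilde V$. The solution is $X=TJ^{-1}+\kappa H$.

The limit is thus unique and deterministic, so the convergence holds in probability. ∎

### A.3 Proof of Theorem 3.2

In a balanced model, $\bar s=s$ is constant. Let $u$ be a lift of $f$ and set $\bar u=u(\cdot,s)$.

For $\omega\in\Gamma$ and any $\sigma$ near $s$, (A.2) has $\dot\omega=0$. Thus $(s-\sigma)\cdot\partial_\sigma u=O(|\sigma-s|^3)$, which forces $\partial_\sigma u=0$ and $\partial_\sigma^2u=0$ on $\Gamma$. The chain rule gives
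$$\sum_j\vartheta_j\partial_j^2=\sum_b\big(\sigma_b\partial^2_{\sigma_b}+\sigma_b^{-1}\Sigma_b:\nabla^2_{\omega_b}\big).$$
The other two matrices in $V$ act only along the affine space $\{\sigma=s\}$, on which $\omega$ is linear in $\vartheta$. Using (A.1), we obtain
$$\mathcal Lf=\mathcal W\bar u+\kappa\,\mathrm{Cov}(\mathbb E[z\mid x]):\nabla^2u,\tag{A.7}$$
where, with $|\alpha_b|=\sum_{j\in b}\alpha_j$,
$$\mathcal W=TG:\nabla^2_\omega+\sum_bs_b^{-1}(\alpha_b-|\alpha_b|\omega_b)\cdot\nabla_{\omega_b}.$$

This is a sum of Wright-Fisher generators. For smooth $g$, integration by parts gives
$$\int g\,\mathcal W\bar u\;d\mathrm{Dir}(\alpha/T)=-T\int\nabla g^\top G\nabla\bar u\;d\mathrm{Dir}(\alpha/T).$$
Let $\ell=\lambda\circ\psi$. Replace $g$ by $g\chi e^{k\ell}$, normalize the measure $\chi e^{k\ell}d\mathrm{Dir}(\alpha/T)$, and let $k\to\infty$.

By Laplace's method, this measure converges to $\pi_{\alpha/T}$, and under it $|\psi|^3$ has mean $O(k^{-3/2})$. The term containing $\nabla\chi$ is exponentially small. The term containing $k\nabla\ell^\top G\nabla\bar u=kF\cdot\nabla u=O(k|\psi|^3)$ tends to zero. By Lemma A.2,
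$$\int g\,\mathcal W\bar u\,d\pi_{\alpha/T}=-T\int\nabla g^\top C\nabla f\,d\pi_{\alpha/T}.\tag{A.8}$$
If $R=1$ then $\kappa=0$. Taking $g=1$ and applying Lemma A.3 proves (a).

For (b), extend $\bar u$ off the simplex to be homogeneous of degree zero, and put $\beta_j=\omega_j\partial_j\bar u$. Then $\sum_j\beta_j=0$ and $\omega^\top\nabla^2\bar u\,\omega=0$. On $\Gamma$, the vector $\beta=G\nabla\bar u=C\nabla f$ is tangent to $\Gamma$. On the simplex,
$$F\cdot\nabla\bar u=\sum_x\Big(\frac{p^*(x)}{p_\omega(x)}-1\Big)\Big(\sum_jL_j(x)\beta_j\Big).$$
Because $\sum_j\beta_j=0$, the right side is homogeneous of degree $-1$. So it vanishes to third order at $\Gamma$ as a function on $\mathbb R^d$. Both factors in each summand vanish on $\Gamma$.

Set $K_{ij}=\sum_xL_i(x)L_j(x)/p^*(x)$. Applying $\sum_i\omega_i\partial_i^2$ at a point of $\Gamma$ leaves only the cross terms, and gives
$$0=\sum_{i,j}\omega_iK_{ij}\,\partial_i\beta_j=\sum_{i,j}\omega_i\omega_jK_{ij}\,\partial_{ij}\bar u+\sum_jK_{jj}\beta_j.$$
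Now $\mathrm{Cov}(\mathbb E[z\mid x])$ has entries $\omega_i\omega_j(K_{ij}-1)$, and $\partial_jI=K_{jj}-1$. Hence (A.7) becomes
$$\mathcal Lf=\mathcal W\bar u-\kappa\,\nabla I^\top C\nabla f.$$
Taking $g=e^{-\kappa I/T}$ in (A.8) gives $\int g\,\mathcal Lf\,d\pi_{\alpha/T}=0$. Lemma A.3 completes the proof. ∎

### A.4 Proof of Theorem 3.3

Here $\mathcal D=\sum_j(\alpha_j\partial_j+\vartheta_j\partial_j^2)$, and $\Gamma$ consists of the points $\vartheta=(w,1-w,p,w-p)$ for $w\in[p,1]$. We first work with $p<w<1$. Define
$$\rho=w\phi,\qquad\eta=\vartheta_3+\vartheta_4-\vartheta_1,\qquad\Lambda=\log\frac{w(1-\phi)}{1-w}=\log\frac{\vartheta_1\vartheta_4}{\vartheta_2(\vartheta_3+\vartheta_4)}.$$
With $e=(p-\rho)/(\rho(1-\rho))$, the flow (A.2) has
$$\dot w=\frac{w(1-w)\phi\,e}{\sigma_1},\qquad\dot\phi=\frac{\phi(1-\phi)w\,e}{\sigma_2}.$$
Since $z_3+z_4=z_1$ and $\eta=\sigma_2-w\sigma_1$, it follows that
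$$\dot\eta=-\eta,\qquad\dot\rho=p-\rho+O(|v|^2),\qquad\dot\Lambda=\frac{\phi\,e\,\eta}{\sigma_1\sigma_2}=\frac{\phi(p-\rho)\eta}{wp(1-p)}+O(|v|^3).$$
Therefore a local lift of $\Lambda$ is
$$U=\Lambda+\frac{\phi\,(p-\rho)\eta}{2wp(1-p)}.$$

On $\Gamma$, direct differentiation gives
$$\mathcal D\Lambda=\frac{\alpha_1-\alpha_3-\alpha_4}w-\frac{\alpha_2-1}{1-w}+\frac{\alpha_4-1}{w-p}.$$
By (2.1), the density of $w$ under $\pi_\alpha$ is proportional to the prior density at $\phi=p/w$, divided by $w$. That is,
$$m_0(w)\propto w^{\alpha_1-\alpha_3-\alpha_4}(1-w)^{\alpha_2-1}(w-p)^{\alpha_4-1}.$$
So $\mathcal D\Lambda=m_0'/m_0$, where primes denote derivatives in $w$ along $\Gamma$.

Also, on $\Gamma$,
$$\mathcal D[(p-\rho)\eta]=-2\sum_j\vartheta_j\,\partial_j\rho\,\partial_j\eta=2p(1-w).$$
Hence
$$\mathcal DU=\frac{m_0'}{m_0}+\frac{p(1-w)}{(1-p)w^2}=\frac{m'}m,\qquad\text{where }m=m_0\,\phi^{p/(1-p)}e^{-\phi/(1-p)}.$$

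Finally, on $\Gamma$,
$$\sum_j\vartheta_j(\partial_jU)^2=\frac1{1-w}+\frac1{w-p}=\Lambda'.$$
Smooth functions of $U$ are again lifts, so $\mathcal L=\Lambda'\partial_\Lambda^2+(m'/m)\partial_\Lambda$. Equivalently, $m\,\mathcal Lf=(mf'/\Lambda')'$. The function $m$ is integrable, and $m/\Lambda'$ vanishes at both ends of $[p,1]$. Thus $\int m\,\mathcal Lf\,dw=0$ for every smooth $f$, and Lemma A.3 identifies $\mu$. ∎

### A.5 Proof of Proposition 3.4

The total $\sum_j\theta_j$ is an exact CIR chain, with stationary law $\mathrm{Gamma}(N+\sum_j\alpha_j,1)$. So the stationary laws of $\vartheta$ are tight, and their limits are supported on the simplex.

By the cumulant formula in Step 1, the transition kernels converge weakly, uniformly near the simplex, to that of the Feller chain
$$\omega'=(1-\delta)\omega+\delta\bar z.$$
Here $\bar z$ averages $R$ labels for each of $n$ independent observations from $p^*$. Every limit of the stationary laws is therefore stationary for this chain.

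Let $c=\min_{j,x}L_j(x)$. Whatever the observation, a label equals $j$ with probability at least $\max\{c\,\omega_j,\ 1-(1-\omega_j)/c\}$. From any state, choose $j$ with $\omega_j\ge1/d$. If all labels equal $j$ for $m$ steps, then $\omega_j\ge1/d$ and $1-\omega_j\le(1-\delta)^m$. So the probability that all future labels equal $j$ is at least
$$\prod_{m\ge0}\max\big\{c/d,\ 1-(1-\delta)^m/c\big\}^{nR}>0.$$
This bound does not depend on the state. By Lévy's zero-one law, the chain converges to a vertex almost surely. Its stationary laws are therefore supported on the vertices. ∎

## B Proofs of Lemmas

### B.1 Proof of Lemma A.1

Extend $f$ smoothly to a neighborhood of $\Gamma$, and set $a_N^\top=\nabla f^\top A_NB_N^{-1}$. Then
$$F_N\cdot\nabla(f+a_N^\top v_N)=(Da_NA_Nv_N)^\top v_N=v_N^\top E_Nv_N,$$
where $E_N$ is the symmetric part of $Da_NA_N$. Solve $B_N^\top Q_N+Q_NB_N=E_N$ and put
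$$u_N=f+a_N^\top v_N+v_N^\top Q_Nv_N.$$
Then $F_N\cdot\nabla u_N=v_N^\top(F_N\cdot\nabla Q_N)v_N=O(|v_N|^3)$. The same construction at $p^*$ gives $u$, and $u_N\to u$ with all derivatives.

For $f=\omega_j$, (A.2) shows that $\nabla\omega_j^\top A$ is $\omega_j$ times a smooth function. The same then holds for $a$ and, by the product rule, for $Da\,A$. So it holds for $E$, $Q$ and $u$. Since $\omega_j=\vartheta_j/\sigma_b$, this gives the last claim.

For uniqueness, let $u$ be a local lift of zero near an interior point of $\Gamma$. In coordinates that include $v$, write $u=a^\top v+v^\top Qv+O(|v|^3)$, where $a$ and the symmetric matrix $Q$ depend on the remaining coordinates. The linear term of $F\cdot\nabla u$ is $-a^\top Bv$, so $a=0$. The quadratic term is then $-v^\top(B^\top Q+QB)v$, so $Q=0$. Interior points are dense in $\Gamma$, and the claim follows by continuity. ∎

### B.2 Proof of Lemma A.2

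Since $F\cdot\nabla u=\nabla u^\top Av$ has no linear term in $v$, we have $\nabla u^\top A=0$ on $\Gamma$. By (A.2), this means that $\partial_\sigma u=0$ and $D\psi\,G\nabla_\omega u=0$.

Because $u=f$ on $\Gamma$, the difference $\nabla_\omega u-\nabla f$ lies in the range of $D\psi^\top$, as a covector on $\Omega$. Solving for this difference gives $G\nabla_\omega u=C\nabla f$. Using $D\psi\,C=0$ and (A.3), we find
$$\tfrac12\nabla u^\top V\nabla u=T\,\nabla f^\top C\nabla f.$$
If $U_j$ is a lift of $\omega_j$, then $f(U_1,\dots,U_d)$ is a lift of $f$. The chain rule and polarization give the formula for $\mathcal L$.

Now take $U_j=\vartheta_j\tilde u$, so that $\tilde u=1/s_b$ on $\Gamma$. Where $\vartheta_j=0$, we have $\alpha\cdot\nabla U_j=\alpha_j/s_b$, and the Hessian of $U_j$ vanishes outside row and column $j$. That row and column of $V$ are zero, because $z_j=0$ almost surely when $\omega_j=0$. Hence $\mathcal L\omega_j=\alpha_j/s_b$. ∎

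### B.3 Proof of Lemma A.3

There is nothing to prove if $\Gamma$ is a point. Otherwise, call a finite signed measure *null* if it integrates $\mathcal Lf$ to zero for every smooth $f$. From the definition of $C$, for $j\in b$,
$$C_{ij}=\mathbf 1_{i=j}\,\omega_j/s_b+\omega_i\omega_j\tilde C_{ij},\tag{B.1}$$
with $\tilde C$ smooth. Also, $C$ is positive semidefinite, and its range is the tangent space of the intersection of $\Gamma$ with the smallest face containing $\omega$.

**The boundary.** Let $\mu$ be a nonnegative null measure. Let $\tilde\mu$ be the image of $s_b^{-1}\mu$ under $\omega_j$. Apply Lemma A.2 and (B.1) to $g(\omega_j)$, and condition on $\omega_j$. For smooth $g$ supported in a short interval $[0,t_0)$, we obtain
$$\int(a_2g''+a_1g')\,d\tilde\mu=0,\qquad a_2(t)=Tt(1+O(t)),\quad a_1(t)=\alpha_j+O(t),$$
where $a_1$ and $a_2$ are measurable and do not depend on $g$.

Take $g'(t)=\varphi(kt)$, with $\varphi$ smooth, compactly supported and $\varphi(0)=1$. As $k\to\infty$, dominated convergence gives $\tilde\mu\{0\}=0$. So $\mu$ puts no mass on the boundary of $\Gamma$.

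On $(0,t_0)$, the measure $m=a_2\tilde\mu$ satisfies $m'=(a_1/a_2)m$ as a distribution. The coefficient is locally bounded, so $m$ is a function of locally bounded variation, and then locally Lipschitz. Since $a_1/a_2=\alpha_j/(Tt)+O(1)$, either $\tilde\mu$ vanishes on $(0,t_0)$ or it has a density comparable to $t^{\alpha_j/T-1}$ there.

**The interior.** The interior of $\Gamma$ is connected, and $\mathcal L$ is elliptic there with smooth coefficients. By elliptic regularity and the strong maximum principle, a nonzero nonnegative null measure has a smooth, everywhere positive density in the interior. If $\Gamma$ meets $\{\omega_j=0\}$, this excludes the first alternative above, which proves part (b) of Theorem 3.1. It also shows that two nonzero nonnegative null measures cannot be mutually singular.

**Uniqueness.** We use the following result of Epstein and Mazzeo (2013, Sections 1.1 and 1.4 and Chapter 12). Consider an operator with smooth coefficients on a compact manifold with corners, elliptic in the interior. Suppose that, in local coordinates $(t,y)\in\mathbb R_+^k\times\mathbb R^l$ at each boundary point, it has the form
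$$\sum_ia_{ii}t_i\partial_{t_i}^2+\sum_{i\ne j}a_{ij}t_it_j\partial_{t_i}\partial_{t_j}+\sum_{i,j}b_{ij}t_i\partial_{t_i}\partial_{y_j}+\sum_{i,j}c_{ij}\partial_{y_i}\partial_{y_j}+Z.$$
Here $a_{ii}>0$, the matrix $(c_{ij})$ is positive definite, and $Z$ is an inward pointing vector field. Then the identity minus this operator maps the smooth functions onto the smooth functions.

Our $\mathcal L$ has this form, with the vanishing $\omega_j$ as the coordinates $t$. This follows from (B.1), the description of the range of $C$, and Lemma A.2.

The form also shows that $\mathcal Lf\le0$ at any maximum of a smooth $f$. Hence $\mathcal R=(1-\mathcal L)^{-1}$ is well defined on smooth functions, preserves positivity and fixes constants. It therefore extends to a Markov kernel on $\Gamma$. A measure is null exactly when it is invariant for $\mathcal R$.

Let $\nu$ be the difference of two null probability measures. Then $\nu^+\mathcal R\ge(\nu\mathcal R)^+=\nu^+$, and the two sides have equal mass. So $\nu^+$ is null, and likewise $\nu^-$. These measures are mutually singular and have the same mass, so both are zero. ∎
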